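# Stability of Rényi entropy for pair interactions and its instability for three-body interactions: Lesche's condition on Gibbs states

Claude

*Autonomous unpublished manuscript*

The Rényi entropy violates Lesche's stability condition and has therefore been regarded as unobservable. The known counterexamples, however, are not required to be equilibrium states. Here, we ask which Hamiltonians can produce the instability. We consider Gibbs states of finite-level spins, classical or quantum, with $k$-body interactions of arbitrary range. The interaction energy of each spin, in units of the temperature, is assumed to be bounded independently of the system size. It is shown that, on these states, the Rényi entropy of any positive order $q\neq1$ is stable if and only if $k\le2$. The bound on the interactions may be arbitrarily large, so phase transitions are allowed. For classical spins, the modulus of continuity is determined up to constant factors for every $k$. On $q$-exponential distributions, in contrast, pair interactions already make the Rényi entropy unstable.

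## I. INTRODUCTION

Let $p$ be a distribution on $W$ states, or the spectrum of a density matrix. For $q>0$, $q\ne1$, its Rényi, Tsallis, and normalized Tsallis entropies are

$$S_q^{(R)}=\frac{\ln\sum_ip_i^q}{1-q},\qquad S_q^{(T)}=\frac{\sum_ip_i^q-1}{1-q},\qquad S_q^{(NT)}=\frac{S_q^{(T)}}{\sum_ip_i^q}.\tag{1}$$

They are increasing functions of one another, so the principle of maximum entropy cannot tell them apart. Abe [1] separated them by Lesche's condition [2], which requires $S/S_{\max}$ to be uniformly continuous in the $l^1$-norm, uniformly in $W$. The Tsallis entropy satisfies this condition and the other two do not.

The counterexamples of Refs. [1,2] mix a point mass with a uniform distribution, and their physical relevance has been disputed. Jizba and Arimitsu [3] argued that the unstable distributions have vanishing measure and are removed by coarse graining. Lesche [4] argued that the instability persists for mixtures of macrostates. Hanel, Thurner, and Tsallis [5] gave sufficient conditions for robustness. To our knowledge, it has not been asked *which interactions can produce the instability in equilibrium*.

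The Rényi entropy of a Gibbs state at temperature $T$ is determined by the free energies at $T$ and $T/q$. The question is thus whether two Hamiltonians that are almost indistinguishable at one temperature can have different thermodynamics at another.

In this paper, we answer it for finite-level spins with bounded interaction energy per spin. Three-body forces can do this, however weak they are. Pair forces cannot, whatever their range, in either the classical or the quantum case. The main step is an inequality that bounds the difference of two quantum pair Hamiltonians, per spin, by a power of the trace distance between their Gibbs states.

The closest mathematical results come from Hamiltonian learning. Dagan *et al.* [6] estimated Ising couplings in the Frobenius norm from a single sample, and our classical upper bound is close in spirit to their work. Feng, Liu, and Yang [7] bounded the total variation distance between Ising models from below by a parameter distance. For quantum spins, Chen, Anshu, and Nguyen [8] recovered each coupling from local marginals on graphs of bounded degree. Strong convexity of the free energy [9,10] bounds the Euclidean distance between couplings in terms of the relative entropy. Neither local marginals nor strong convexity can give our inequality for interactions of arbitrary range, as an example in Sec. III shows. We work instead with collective fluctuations.

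Section II defines the class of states and gives the precise results. The counterexamples are constructed in Sec. III. The upper bound for classical spins is proved in Sec. IV, and stability for quantum spins in Sec. V. Section VI contains the conclusion.

## II. STABILITY ON A CLASS OF STATES

Consider $N$ spins with $d\ge2$ levels each, so that $W=d^N$. The inverse temperature is absorbed into the Hamiltonian. For $k\ge1$ and $K>0$, let $\mathcal H(k,K)$ consist of all Hamiltonians

$$H=\text{const}+\sum_{1\le|Z|\le k}h_Z,\qquad \max_i\sum_{Z\ni i}\|h_Z\|\le K,\tag{2}$$

where $h_Z$ is Hermitian and acts on the set $Z$ of sites, and $\|\cdot\|$ is the operator norm. No geometry is assumed. Finite-range, summable power-law, Kac, and mean-field interactions are all included, at any fixed positive temperature. We call $H$ classical if every $h_Z$ is diagonal in the product basis.

Let

$$\omega_N(\delta)=\sup\frac{\big|S_q^{(R)}[\rho]-S_q^{(R)}[\rho']\big|}{\ln W},\tag{3}$$

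where the supremum runs over Gibbs states $\rho\propto e^{-H}$, $\rho'\propto e^{-H'}$ with $H,H'\in\mathcal H(k,K)$ and $\|\rho-\rho'\|_1\le\delta$. Let $\omega_N^{\rm cl}\le\omega_N$ be the same supremum over classical Hamiltonians. Lesche's condition on these states reads $\sup_N\omega_N(\delta)\to0$ as $\delta\to0$. Stability of another entropy, or on another class, is defined in the same way, with $\ln W$ replaced by the maximum of that entropy over all distributions.

Throughout, $c,C,\delta_0,N_0$ are positive constants that depend only on $d,k,K,q$ and may change from line to line. We prove three statements.

**(A)** *Let $\rho=e^{-H}$ and $\rho'=e^{-H'}$ be normalized, with $H,H'\in\mathcal H(k,K)$. Suppose that $H'-H$ contains only constant, one-body, and two-body terms. Then*

$$\|H-H'\|\le CN\,\|\rho-\rho'\|_1^{\gamma},\qquad\gamma=\frac1{512\,k\max\{K,1\}}.\tag{4}$$

*In particular, $\omega_N(\delta)\le C\delta^\gamma$ for all $N$ if $k\le2$.*

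**(B)** *For every $k$, all $N\ge N_0$, and $0<\delta\le\delta_0$,*

$$c\min\{1,\delta N^{k/2-1}\}\le\omega_N^{\rm cl}(\delta)\le C\min\{1,\delta N^{k/2-1}\}.\tag{5}$$

**(C)** *For every $K>0$, the Rényi entropy is unstable on the $q$-exponential distributions of classical Hamiltonians in $\mathcal H(2,K)$. If $q>1$, $d\ge3$, and $K\ge d$, the normalized Tsallis entropy is unstable on the classical Gibbs states of $\mathcal H(2,K)$.*

Together, (A) and (B) show that *the Rényi entropy is stable on the Gibbs states of $\mathcal H(k,K)$ if and only if $k\le2$*.

The upper bounds on the entropy follow from bounds on the Hamiltonian. By Weyl's inequality, the ordered eigenvalues of $H$ and $H'$ differ by at most $\|H-H'\|$. For normalized $\rho=e^{-H}$ and $\rho'=e^{-H'}$, this gives

$$\big|S_q^{(R)}[\rho]-S_q^{(R)}[\rho']\big|\le\frac q{|1-q|}\,\|H-H'\|.\tag{6}$$

## III. INSTABILITIES IN THE THERMODYNAMIC LIMIT

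In this section, we prove the lower bound in (B), and then (C). All Hamiltonians are classical, $0<\delta\le1$, and $n$ denotes the number of spins that are not in the first level.

### a. Rényi entropy on Gibbs states

Take $H=Kn/2$. Under its Gibbs distribution $p$, and under the escort distribution $P\propto p^q$, the variable $n$ is binomial. Its means are $Nm_1$ and $Nm_q$, respectively, where $m_q=(d-1)/(d-1+e^{qK/2})\ne m_1$. Put $H'=H+V$ with

$$V=\lambda N\Big(\frac nN-m_1\Big)^k,\qquad|\lambda|=c_0\min\{1,\delta N^{k/2-1}\},\tag{7}$$

where $c_0\le1$ is a small constant. Expanding $V$ as a sum over $k$-tuples of sites shows that it belongs to $\mathcal H(k,k|\lambda|)$. Hence $H'\in\mathcal H(k,K)$ if $c_0\le K/(2k)$.

Write $\xi=(n-Nm_1)/\sqrt N$. Then $V=\mu\xi^k$, where $\mu=\lambda N^{1-k/2}$ and $|\mu|\le c_0\delta$. We also have $|V|\le\xi^2$ for $k\ge2$, and $|V|\le|\xi|$ for $k=1$. Hoeffding's inequality, $p(|\xi|>y)\le2e^{-2y^2}$, therefore gives

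$$\langle|e^{-V}-1|\rangle_p\le|\mu|\,\langle|\xi|^ke^{1+\xi^2}\rangle_p\le C|\mu|.\tag{8}$$

For small $c_0$, it follows that $\|p-p'\|_1\le2\langle|e^{-V}-1|\rangle_p\le\delta$ and that $|\ln\langle e^{-V}\rangle_p|\le C|\lambda|\sqrt N$. By Jensen's inequality,

$$\begin{aligned}(1-q)\big(S_q^{(R)}[p']-S_q^{(R)}[p]\big)&=\ln\langle e^{-qV}\rangle_P-q\ln\langle e^{-V}\rangle_p\\&\ge-q\lambda N\big[(m_q-m_1)^k+o(1)\big]-C|\lambda|\sqrt N,\end{aligned}\tag{9}$$

where $o(1)$ does not depend on $\lambda$. With the appropriate sign of $\lambda$, the right-hand side is at least $c|\lambda|N$ for $N\ge N_0$. This proves the lower bound in Eq. (5). For $k=3$, a deformation of size $N^{-1/2}$ already changes the entropy per spin by a fixed amount.

The case $k=2$, with small fixed $\lambda$, shows what a proof of (A) must detect. As $N\to\infty$, the variable $\xi$ becomes independent of any fixed set of spins, so the local marginals of $p$ and $p'$ agree in the limit. Their relative entropy stays bounded. Nevertheless, the field on every site has changed by an amount of order $\lambda$.

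### b. Rényi entropy on $q$-exponential distributions

These distributions are proportional to $[1-(1-q)H]_+^{1/(1-q)}$. Let $Q$ be a pair Hamiltonian obeying Eq. (2) with any bound independent of $N$, and let $Q>0$ if $q>1$. Choosing $H=(1-cQ)/(1-q)$ with small $c$ shows that $p\propto[Q]_+^{1/(1-q)}$ belongs to the class in (C).

- $0<q<1$. Take $N=2L\ge4$, and let $n_1,n_2$ be the contributions to $n$ from the two halves of the system. For $0\le\eta\le1$, put

$$Q=1-\frac{2n_1(L-n_1)}L-\Big(1-\frac{n_1}L\Big)n_2-(1-\eta)\frac{n_1}L.\tag{10}$$

Then $Q=1$ on the single configuration with $n=0$. On the configurations with $n_1=L$, of which there are at least $d^L$, we have $Q=\eta$. Elsewhere $Q\le0$. Let $p$ correspond to $\eta=0$, and let $p'$ correspond to the value of $\eta$ that gives $\{n_1=L\}$ probability $\delta/2$. Then $\|p-p'\|_1=\delta$ and $S_q^{(R)}[p]=0$, whereas

$$S_q^{(R)}[p']\ge\tfrac12\ln W-\frac q{1-q}\ln\frac2\delta .$$

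- $q>1$. Put $Q=\eta+n$ with $0<\eta\le1$. On $\{n\ge1\}$, the weights vary by at most a power of $N$, while $n/N$ concentrates exponentially under the uniform distribution. The distribution conditioned on $n\ge1$ therefore approaches the uniform one in $l^1$, uniformly in $\eta$. Let $p$ correspond to $\eta=1$. For large $N$, let $p'$ correspond to the value of $\eta$ that gives $\{n=0\}$ probability $\delta/4$. Then $\|p-p'\|_1\to\delta/2$, and

$$S_q^{(R)}[p]=\ln W-O(\ln N),\qquad S_q^{(R)}[p']\le\frac q{q-1}\ln\frac4\delta.\tag{11}$$

Lesche's condition fails in both cases.

### c. Normalized Tsallis entropy on Gibbs states

Let $q>1$ and $d\ge3$. We use the first-order transition of the mean-field Potts model [11]. Let $\nu$ be the empirical distribution of the levels and $u$ the uniform one. Put $H_\beta=-\beta N|\nu-u|^2/2$, which belongs to $\mathcal H(2,\beta)$. Let $p_\beta$ be its Gibbs distribution, and let $z_N(\beta)\ge1$ be the uniform average of $e^{-H_\beta}$. Equation (1) gives

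$$\frac{S_q^{(NT)}[p_\beta]}{S^{(NT)}_{q,\max}}=\frac{z_N(\beta)^q}{z_N(q\beta)}+o(1).\tag{12}$$

Define $\beta_c=\inf_{\nu\ne u}2D(\nu\|u)/|\nu-u|^2$, where $D$ is the relative entropy. It is positive by Pinsker's inequality. Moreover,

$$D(u+\epsilon\|u)=\frac d2\sum_j\epsilon_j^2-\frac{d^2}6\sum_j\epsilon_j^3+O(|\epsilon|^4),$$

and the cubic sum can be positive when $d\ge3$. Thus $\beta_c<d$.

By Stirling's formula, $z_N(\beta)$ grows exponentially if $\beta>\beta_c$. The probability of a given $\nu$ is at most $CN^{-(d-1)/2}e^{-ND(\nu\|u)}$ near $u$, and at most $e^{-ND(\nu\|u)}$ elsewhere. Hence $z_N(\beta)$ is bounded for each $\beta<\beta_c$. This gives uniform integrability, and the central limit theorem yields

$$z_N(\beta)\to(1-\beta/d)^{-(d-1)/2}\qquad(0\le\beta<\beta_c).\tag{13}$$

Take $\beta_\pm=(\beta_c\pm\eta)/q$, with $\eta$ so small that $0<\beta_-<\beta_+<\beta_c$. By Eq. (13), the overlap

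$$\sum\sqrt{p_{\beta_+}p_{\beta_-}}=\frac{z_N(\beta_c/q)}{\sqrt{z_N(\beta_+)z_N(\beta_-)}}$$

tends to $1-O(\eta^2)$. The $l^1$-distance is therefore $O(\eta)$ for large $N$. However, the ratio in Eq. (12) tends to zero for $\beta_+$, while for $\beta_-$ its limit is at least $(1-\beta_c/d)^{(d-1)/2}$, regardless of $\eta$. This completes the proof of (C).

## IV. MODULUS OF CONTINUITY FOR CLASSICAL SPINS

Let $p=e^{-H}$ and $p'=e^{-H'}$ be normalized, and put $V=H'-H$. Let $T_{i,a}$ be the operation that sets spin $i$ to level $a$ in the argument of a function. For a configuration $\tau$ on $Z$, put $\Delta_{Z,\tau}=\prod_{i\in Z}(T_{i,\tau_i}-1)$. This annihilates $V$ if $|Z|>k$. For a set $F$ of sites, define

$$G_F(\sigma)=\sum_{\emptyset\ne Z\subset F}\ \sum_\tau|\Delta_{Z,\tau}V(\sigma)|^2.\tag{14}$$

Write $G$ when $F$ contains all sites, and let $g^2=G(\sigma_0)$ be the minimum of $G$.

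Expand $V(\tau)=\prod_i[1+(T_{i,\tau_i}-1)]V(\sigma_0)$. At most $N^k$ nonempty sets $Z$ contribute, so the Cauchy–Schwarz inequality gives $|V(\tau)-V(\sigma_0)|\le N^{k/2}g$. Normalization implies $\min V\le0\le\max V$. Therefore

$$\|V\|\le2N^{k/2}g.\tag{15}$$

To bound $g$, which we may assume positive, we use a coupling of the Edwards–Sokal type [12]. Draw $\sigma$ from $p$. Then mark each set $Z$ independently, leaving it unmarked with probability $e^{h_Z(\sigma)-\|h_Z\|}$. Let $F$ be the set of sites lying in no marked set. Let $\mathcal F$ be generated by the marks and the spins outside $F$. An unmarked set contributes the constant $e^{-\|h_Z\|}$ to the joint weight. Given $\mathcal F$, the spins in $F$ are therefore independent and uniform.

Given $\sigma$, any set of at most $k$ sites lies in $F$ with probability at least $b=e^{-2kK}$. Thus $\mathbb E[G_F|\sigma]\ge bG$. Since $G_F\le G$,

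$$\Pr(G_F\ge bg^2/2)\ge b/2.\tag{16}$$

Next, condition on $\mathcal F$ and put $m^2=\mathbb E[V^2|\mathcal F]$. Let $V=\sum_{Z'\subset F}V_{Z'}$ be the orthogonal (Hoeffding) decomposition, in which $|Z'|\le k$. The one-site identity $\sum_a\mathbb E|f(a)-f(\sigma_i)|^2=2d\operatorname{Var}f$, applied at each site of $Z$, gives

$$\sum_\tau\mathbb E\big[|\Delta_{Z,\tau}V|^2\,\big|\,\mathcal F\big]=(2d)^{|Z|}\sum_{Z'\supset Z}\mathbb E[V_{Z'}^2|\mathcal F].\tag{17}$$

Hence $\mathbb E[G_F|\mathcal F]\le(1+2d)^km^2$. By Markov's inequality, the event in Eq. (16) and the event $(1+2d)^km^2<b^2g^2/8$ occur together with probability at most $b/4$. Consequently $\Pr(m\ge cg)\ge b/4$.

For functions of degree at most $k$ in independent uniform $d$-valued variables, hypercontractivity [13] bounds the fourth moment by a constant, depending only on $d$ and $k$, times the squared second moment. The Paley–Zygmund inequality then gives $\Pr(|V|\ge m/2\,|\,\mathcal F)\ge c$. Thus $\Pr(|V|\ge cg)\ge c$, and

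$$\|p-p'\|_1=\mathbb E|1-e^{-V}|\ge c\min\{1,g\}.\tag{18}$$

If $\|p-p'\|_1\le\delta\le\delta_0$, this forces $g\le C\delta$. Equations (6) and (15), together with $\omega_N^{\rm cl}\le1$, complete the proof of (B).

## V. STABILITY FOR QUANTUM SPINS WITH PAIR INTERACTIONS

We now prove (A). Conditioning on spins is no longer available. In its place, we construct a collective annihilation operator, in the spirit of fluctuation operators [14], whose vacuum is $\rho^{1/2}$. A pair term in $H'-H$ squeezes this vacuum, and we show that appreciable squeezing is impossible when the two states are close.

We may assume $K\ge1$. Put $V=H'-H$, $\delta=\|\rho-\rho'\|_1>0$, and $s=1/(8kK)$. Since both states are normalized, $V$ is neither positive nor negative definite. Hence

$$\|V\|\le2\|V-v\|\quad\text{for every real }v.\tag{19}$$

In particular $\|V\|\le4KN$, so it is enough to treat small $\delta$.

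### a. Two nearby vacua

Let $\psi,\phi$ be unit vectors in a finite-dimensional Hilbert space. Let $\Gamma,Y$ be operators such that

$$\Gamma\psi=0,\qquad\Gamma\phi=Y\phi,\qquad\|\phi-\psi\|\le\eta.\tag{20}$$

Suppose that $[\Gamma,\Gamma^\dagger]$, $[\Gamma,Y]$, $[\Gamma,Y^\dagger]$, and $[Y,Y^\dagger]$ have norms at most $M$, where $M\ge1$. We claim that

$$|\langle\psi,\Gamma Y\psi\rangle|\le14M^2\sqrt\eta.\tag{21}$$

The norms of $\Gamma$ and $Y$, which may be of order $\sqrt N$ below, do not enter.

First, $\|\Gamma^\dagger\psi\|^2=\langle\psi,[\Gamma,\Gamma^\dagger]\psi\rangle\le M$. Put $R=(1+Y^\dagger Y)^{-1}$. Then $\|RY^\dagger\|\le1/2$, $\|YR^{1/2}\|\le1$, and

$$[\Gamma,R]=-R\big([\Gamma,Y^\dagger]Y+Y^\dagger[\Gamma,Y]\big)R.\tag{22}$$

It follows that $\|[\Gamma,RY^\dagger]\|\le3M$. From Eq. (20),

$$(1-R)\phi=RY^\dagger\Gamma(\phi-\psi)=\big(\Gamma RY^\dagger-[\Gamma,RY^\dagger]\big)(\phi-\psi).$$

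Take the inner product with $\psi$, and replace $\phi$ by $\psi$ on the left at a cost of $\eta$. This gives $\langle\psi,(1-R)\psi\rangle\le\zeta^2$ with $\zeta=\sqrt{5M\eta}$. Therefore

$$\|\psi-R\psi\|\le\zeta,\qquad\|YR\psi\|\le\zeta.\tag{23}$$

Next, $YY^\dagger\le Y^\dagger Y+M\le MR^{-1}$, so $\|R^{1/2}Y\|\le\sqrt M$. By Eq. (23), the vector $\chi=R^{1/2}Y\psi$ has norm at most $2\sqrt M\zeta$. Equation (22) yields

$$R\Gamma Y\psi=\Gamma R^{1/2}\chi+R\big([\Gamma,Y^\dagger]Y+Y^\dagger[\Gamma,Y]\big)R^{1/2}\chi.$$

Thus $|\langle R\psi,\Gamma Y\psi\rangle|\le(\sqrt M+3M/2)\|\chi\|\le5M^{3/2}\zeta$. Finally, $\Gamma Y\psi=[\Gamma,Y]\psi$ has norm at most $M$, so replacing $R\psi$ by $\psi$ costs at most $M\zeta$. Since $6\sqrt5<14$, Eq. (21) follows.

### b. Commutator estimates

Let $E_i$ be the normalized partial trace over site $i$, tensored with the identity there. Equivalently, $E_iX$ is the average of $A^\dagger XA$ over the $d^2$ Weyl (clock and shift) unitaries $A$ at site $i$.

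Let $c_j(X)$ be the maximum of $\|[X,O]\|$ over operators $O$ of norm one at site $j$. We have $\|X-E_jX\|\le c_j(X)$, and $(\prod_{j\in Z}E_j)X$ commutes with every operator $O$ on $Z$. For such $O$,

$$\|[X,O]\|\le2\|O\|\sum_{j\in Z}c_j(X).\tag{24}$$

Write $X(z)=e^{izH}Xe^{-izH}$ and $\Lambda_{jl}=\sum_{Z\ni j,l}\|h_Z\|$. The matrix $\Lambda$ is symmetric, with row sums at most $kK$. We recall the Lieb–Robinson argument [15]. For $O$ at site $j$ and real $t$, the terms of $H$ not containing $j$ only rotate $[X(t),O]$ unitarily. Applying Eq. (24) to the other terms gives

$$c_j(X(t))\le c_j(X)+4\Big|\int_0^t\sum_l\Lambda_{jl}\,c_l(X(t'))\,dt'\Big|.$$

By iteration,

$$c_j(X(t))\le\sum_l\big(e^{4|t|\Lambda}\big)_{jl}\,c_l(X).\tag{25}$$

The same holds for $H'$, with its own matrix $\Lambda$.

Consider families $X=(X_i)$ of operators indexed by the sites. Let $\kappa(X,X')$ be the largest row or column sum of the matrix $\|[X_i,X'_j]\|$. Schur's test gives

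$$\sum_{i,j}|x_i|\,|y_j|\,\|[X_i,X'_j]\|\le\kappa(X,X')\,|x|\,|y|,\tag{26}$$

where $|x|$ is the Euclidean norm. Products of bounded families are handled by the Leibniz rule.

Call $X$ *local of size $L$* if $X_i=\sum_{Z\neq\emptyset}X_{i,Z}$, where $X_{i,Z}$ acts on $Z$ and the matrix $B_{ij}=\sum_{Z\ni j}\|X_{i,Z}\|$ has row and column sums at most $L$. Then $\|X_i\|\le L$ and $c_j(X_i)\le2B_{ij}$. Let $X,X'$ be local of sizes $L,L'$. Let $w,w'$ be products of real-time evolutions under $H$ and $H'$, of combined duration $T$. Equations (24) and (25) give

$$\kappa(wXw^\dagger,w'X'w'^\dagger)\le4LL'e^{4kKT}.\tag{27}$$

We also need short complex times. Suppose that a local family involves only sets of at most $r$ sites. Its commutator with $H$ involves sets of at most $r+k-1$ sites, and the corresponding matrix is bounded entrywise by $2rKB+2B\Lambda$. The size is thus multiplied by at most $2K(r+k)$.

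Start from operators $A_i$ of norm one at site $i$. After $n$ commutators with $H$ or $H'$, the size is at most $(2kK)^n(n+1)!$. Summing the power series and using $\sum_n(n+1)2^{-n}=4$, we find that

$$e^{iz'H'}A_i(z)e^{-iz'H'}\ \text{ is local of size }4\qquad(|z|,|z'|\le s).\tag{28}$$

### c. Construction of $\Gamma$ and $Y$

At each site, choose a basis of traceless Hermitian operators that is orthonormal for the normalized trace. Denote these operators by $\sigma_a$, where $a=(i,\alpha)$. By assumption,

$$V=v+\sum_ab_a\sigma_a+\frac12\sum_{a,a'}J_{aa'}\sigma_a\sigma_{a'},\tag{29}$$

where $J$ is real and symmetric, and vanishes when $a$ and $a'$ belong to the same site.

Define $\partial_aX=E_i(\sigma_aX)$. Fix a real unit vector $x$ and put $\partial=\sum_ax_a\partial_a$. Then

$$\partial_aV=b_a+\sum_{a'}J_{aa'}\sigma_{a'},\qquad\partial\partial V=x\cdot Jx.\tag{30}$$

Since $E_i\sigma_a=0$, we have $\partial_aX=-d^{-2}\sum_AA^\dagger\sigma_a[A,X]$. Introduce the index $\mu=(a,A)$, with $x_\mu=x_a$, $A_\mu=A$, and $u_\mu=-d^{-2}A^\dagger\sigma_a$. Then

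$$\partial X=\sum_\mu x_\mu u_\mu[A_\mu,X].\tag{31}$$

Fewer than $d^4$ indices belong to each site, so the estimates of the preceding subsection apply up to constant factors.

We next remove the high frequencies of $A_\mu$. Time filtering as a means of controlling imaginary-time evolution is taken from work on quantum Gibbs states [8,16]. For $\Omega\ge1$, let

$$f(z)=e^{-z^2}\frac{\sin\Omega z}{\pi z},\qquad\hat A_\mu=\int_{\mathbb R}f(z)A_\mu(z)\,dz.\tag{32}$$

If $F$ is entire and $\|F(z)\|\le F_0e^{C|\operatorname{Re}z|}$ for $|\operatorname{Im}z|\le s$, then

$$\Big\|\int_{\mathbb R}f(z)F(z)\,dz-F(0)\Big\|\le CF_0e^{-s\Omega}.\tag{33}$$

To see this, move the contour to $\operatorname{Im}z=-s$ and split the sine into exponentials. Then move the term containing $e^{i\Omega z}$ to $\operatorname{Im}z=s$. The pole contributes $F(0)$, and both remaining integrals carry the factor $e^{-s\Omega}$.

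Put $\psi=\rho^{1/2}$. Another shift of the contour gives

$$\tilde A_\mu\equiv\psi^{-1}\hat A_\mu\psi=\int_{\mathbb R}f(z+i/2)A_\mu(z)\,dz.\tag{34}$$

For real $z$, we have $|f(z)|\le\Omega e^{-z^2}$ and $|f(z+i/2)|\le Ce^{\Omega/2}e^{-z^2}$.

Regard matrices as vectors with the Hilbert–Schmidt inner product, on which spin operators act by left multiplication. For $0<t\le s/2$, put $U_t=e^{itH'}e^{-itH}$ and $\phi=U_t\psi$, and define

$$\Gamma X=\sum_\mu x_\mu u_\mu(\hat A_\mu X-X\tilde A_\mu),\qquad Y=\sum_\mu x_\mu u_\mu(\hat A_\mu-U_t\hat A_\mu U_t^{-1}).\tag{35}$$

Let $\hat\partial$ be given by Eq. (31) with $\hat A_\mu$ in place of $A_\mu$. Equation (34) implies $\Gamma(X\psi)=(\hat\partial X)\psi$. Consequently,

$$\Gamma\psi=0,\qquad\Gamma\phi=Y\phi,\qquad\langle\psi,\Gamma Y\psi\rangle=\operatorname{Tr}\rho\,\hat\partial Y.\tag{36}$$

Each of $\Gamma,\Gamma^\dagger,Y,Y^\dagger$ is a sum of two integrals over real $z$, with weights bounded by $Ce^{\Omega/2}e^{-z^2}$. The integrands have the form $\sum_\mu x_\mu X_\mu$. Here $X_\mu$ is the product of a single-site operator and a single-site operator evolved for a total time at most $|z|+1$, the latter acting from the left or the right. Left and right multiplications commute. Equations (26) and (27) therefore bound the four commutators required for Eq. (21) by

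$$M=Ce^{\Omega}.\tag{37}$$

It remains to bound $\|\phi-\psi\|$. Note that $\phi=e^{itH'}\psi e^{-itH}$. Take matrix elements with an eigenvector of $H'$ on the left and one of $H$ on the right, and let $y$ be the first eigenvalue minus the second. The elements of $\phi-\psi$ and $\rho'^{1/2}-\psi$ are those of $\psi$ multiplied by $e^{ity}-1$ and $e^{-y/2}-1$, respectively. For all real $y$,

$$|e^{ity}-1|\le\min\{2,|y|\}\le4|e^{-y/2}-1|.$$

The Powers–Størmer inequality [17], $\|\rho^{1/2}-\rho'^{1/2}\|_2^2\le\|\rho-\rho'\|_1$, thus allows $\eta=4\sqrt\delta$. From Eqs. (21), (36), and (37),

$$|\operatorname{Tr}\rho\,\hat\partial Y|\le Ce^{2\Omega}\delta^{1/4}.\tag{38}$$

### d. Recovery of the couplings and fields

We have $\hat\partial Y=\iint f(z)f(z')F(z,z',t)\,dz\,dz'$, where

$$F(z,z',t)=\sum_{\mu,\nu}x_\mu x_\nu u_\mu\Big[A_\mu(z),\,u_\nu\big(A_\nu(z')-U_tA_\nu(z')U_t^{-1}\big)\Big].\tag{39}$$

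For $|\operatorname{Im}z|\le s$, Eq. (28) shows that $A_\mu(z)$ is a real-time evolution of a local family of size 4. Equations (26) and (27) then give $\|F\|\le Ce^{C(|\operatorname{Re}z|+|\operatorname{Re}z'|)}$ when both variables lie in this strip. Applying Eq. (33) to each variable in turn, we obtain

$$\|\hat\partial Y-F(0,0,t)\|\le C\Omega e^{-s\Omega}.$$

By Eqs. (26)–(28), the function $F(0,0,t)$ is analytic and bounded by $C$ on the complex disk $|t|\le s$. It vanishes at $t=0$. The derivative of $U_tA_\nu U_t^{-1}$ there is $i[V,A_\nu]$, so that of $F$ is $i\partial\partial V$. Cauchy's estimate and Eq. (30) yield

$$\|\hat\partial Y-it\,x\cdot Jx\|\le C\big(t^2+\Omega e^{-s\Omega}\big).\tag{40}$$

Choose $e^{-\Omega}=\delta^{1/16}$ and $t=\delta^\gamma$, where $\gamma=s/64$. These choices are admissible for small $\delta$, and they make the right-hand sides of Eqs. (38) and (40) at most $Ct^2$. Thus $|x\cdot Jx|\le Ct$ for every real unit vector $x$, that is,

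$$\|J\|\le C\delta^\gamma.\tag{41}$$

For the fields, let $x$ be the coordinate vector with index $a$. The sums in Eq. (35) now have only $d^2$ terms, so $\|\Gamma\|,\|Y\|\le Ce^\Omega$. From $Y\psi=(\Gamma-Y)(\phi-\psi)$, we get $|\operatorname{Tr}\rho Y|\le Ce^\Omega\sqrt\delta\le Ct^2$. Applying Eq. (33) and Cauchy's estimate to $Y$ itself gives $\|Y-it\,\partial_aV\|\le Ct^2$. With $m_a=\operatorname{Tr}\rho\sigma_a$, Eq. (30) implies

$$|b_a+(Jm)_a|\le C\delta^\gamma.\tag{42}$$

Since $|m|\le C\sqrt N$, Eqs. (41) and (42) give $\sum_a|b_a|\le CN\delta^\gamma$. For the pair terms and any unit vector $\varphi$ in the spin space,

$$\Big|\sum_{a,a'}J_{aa'}\langle\sigma_a\varphi,\sigma_{a'}\varphi\rangle\Big|\le\|J\|\sum_a\|\sigma_a\varphi\|^2\le CN\delta^\gamma.$$

Therefore $\|V-v\|\le CN\delta^\gamma$. Equation (19) gives Eq. (4), and Eq. (6) gives the bound on $\omega_N$. This proves (A).

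## VI. CONCLUSION

For finite-level spins with bounded interaction energy per spin, the Rényi entropy satisfies Lesche's condition on Gibbs states exactly when the interactions involve at most two spins. This holds for both classical and quantum systems. By Eq. (4), two such pair Hamiltonians with nearby Gibbs states have nearby free energies per spin at every temperature, once their zeros of energy are aligned.

The objection to the observability of the Rényi entropy therefore does not apply within this class. It does apply on the $q$-exponential distributions, even for pair interactions, in agreement with the conclusion of Ref. [1] about their entropic basis.

Some questions remain. The exponent $\gamma$ in Eq. (4) is not claimed to be optimal, and we do not know whether the classical value $1$ is valid for quantum spins. The normalized Tsallis entropy has been treated only for $q>1$ and $d\ge3$. Mean-field spin glasses, whose couplings are of order $N^{-1/2}$, lie outside the class in Eq. (2).
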